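# Multimodal Bandits on Arbitrary Graphs: Optimal Regret Is a Minimum Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian bandits whose mean reward has at most $m$ prominent peaks on a known graph. We prove that, on every graph and every instance, the Graves-Lai constant is within universal factors of an explicit minimum vertex cut. We give a fully polynomial approximation scheme for this constant and a polynomial-time asymptotically optimal algorithm. On grids with $K$ arms we determine the order of the optimal regret at polynomial horizons. For quadratic peaks in dimension three or four it is $K^{4/5}\ln T$, and local search is order-optimal only from dimension five on.

## 1 Introduction

A learner faces $K\ge2$ arms, the vertices of a known connected graph $G=([K],E)$. In round $t\in[T]$ she picks an arm $k(t)$ and receives an independent Gaussian reward with mean $\mu_{k(t)}$ and variance one. The vector $\mu$ is unknown, and her regret is
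$$R(\mu,T)=T\max_k\mu_k-\mathbb E\sum_{t\le T}\mu_{k(t)}.$$

Her prior knowledge is that $\mu$ has few peaks. Fix a tolerance $\tau\ge0$. For $\lambda\in\mathbb R^K$, two arms $u,v$ are *joined at level $y$* if some path from $u$ to $v$ lies in $\{\lambda\ge y\}$. They are *separated* if they are not joined at level $\min(\lambda_u,\lambda_v)-\tau$, that is, if a valley deeper than $\tau$ lies between them. A set is separated if its elements are pairwise separated. Let $M(\lambda)=M_\tau(\lambda)$ be the largest size of a separated set. The learner knows that
$$\mu\in\mathcal F=\{\lambda\in\mathbb R^K: M(\lambda)\le m\}.$$

Call a vector *tie-free* if neighboring arms have different values, and call an arm a *mode* if it is strictly above all its neighbors. For $\tau=0$, $\mathcal F$ is the closure of the tie-free vectors with at most $m$ modes, so $m=1$ gives unimodal bandits. For $\tau>0$, any number of shallow local maxima is allowed.

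We ask how much regret this knowledge saves, which arms should be explored, and whether optimal exploration can be computed on a general graph.

## 2 Related work and contribution

Without structure, the optimal coefficient of $\ln T$ is a sum over all suboptimal arms [13]. For unimodal rewards, Combes and Proutiere [4] showed that only the neighbors of the best arm contribute. Saber and Maillard [18] studied local search for several modes.

The closest work is that of Réveillard and Combes [17]. They showed that local search can be suboptimal by an unbounded factor. They solved the Graves-Lai problem numerically on trees by dynamic programming, and asked how its complexity depends on the arms, the modes and the graph.

Their class consists of all vectors with at most $m$ modes, ties included. It contains our class for $\tau=0$ and differs from it by a Lebesgue-null set. This set matters: in their class, a whole hill stops counting once its top is tied with one neighbor. Their lower bound is valid for their class, but Section 6 shows that guarding against these exact ties can cost a power of $K$, even on a line. Our results concern $\mathcal F$.

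Asymptotically optimal algorithms exist for general structures [3, 5, 6, 11, 21], but they rely on optimization oracles. The oracle of [5], for instance, includes projection onto the model, which is NP-hard for $\mathcal F$.

We use several known ideas. $M_\tau$ counts zero-dimensional persistence classes [7], and its stability is a case of [2]. Removing an extremum by leveling a region and altering a path is familiar in terrain simplification [1, 19]. What we need, and prove, is that one such move dominates every competitor coordinatewise. Our rounding argument adapts ball growing for the node multiway cut relaxation studied in [10]. The estimate, test and fall-back design of our algorithm follows [6, 14].

**Our contribution.** The first two results hold for all $G$, $m$ and $\tau$.

1. The Graves-Lai constant lies between $\Phi/6$ and $4\Phi$, where $\Phi$ is the least "volume plus perimeter" of regions enclosing the peaks, capped by the unstructured cost (Theorem 4).
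2. The Graves-Lai problem has a fully polynomial approximation scheme whose operation count does not depend on the gaps (Theorem 2). A polynomial-time algorithm attains the constant, with polynomial lower-order terms (Theorem 3).
3. On grids, we determine the order of the optimal regret, asymptotically and at horizons polynomial in $K$ (Theorems 5 and 6).

All proofs are in the appendices.

## 3 Regret lower bounds for multimodal bandits

**Notation.** We assume that $\mu$ has a unique best arm $k^\star$, with mean $\mu^\star$. The gaps are $\Delta_v=\mu^\star-\mu_v$, and $\Delta_{\min}$, $\Delta_{\max}$ are the smallest and largest positive gaps. The $k$-th basis vector is $e^{(k)}$. For $\eta\ge0$ we write
$$\|x\|_\eta^2=\tfrac12\sum_v\eta_vx_v^2,\qquad L(\mu)=\sum_{v\ne k^\star}\frac1{\Delta_v}.$$

**Peaks.** List the arms by decreasing value of $\lambda$, breaking ties in any fixed way. A *peak* of $\lambda$ is an arm separated from every arm listed before it.

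**Proposition 1.**

(i) The peaks of $\lambda$ form a separated set of size $M(\lambda)$.

(ii) Raising one coordinate increases $M$ by at most one. Raising a largest coordinate does not increase $M$.

(iii) If $\tau=0$, the peaks of a tie-free vector are its modes, and $\mathcal F$ is the closure of its tie-free elements.

**Regret lower bound.** Let $C(\mu)$ be the value of the Graves-Lai problem
$$\text{minimize}_{\eta\ge0}\ \eta^\top\Delta\quad\text{subject to}\quad\|\mu-\lambda\|_\eta^2\ge1\ \text{ for all }\lambda\in\mathcal B(\mu),\tag{$P_{GL}$}$$
where $\mathcal B(\mu)=\{\lambda\in\mathcal F:\lambda_{k^\star}=\mu^\star,\ \lambda_k\ge\mu^\star\text{ for some }k\ne k^\star\}$. The Lai-Robbins rates $\eta_v=2/\Delta_v^2$ are feasible, so $C(\mu)\le2L(\mu)$.

Proposition 2 gives the bound of [11] for our model, together with a finite-horizon form. Algorithms may know $T$.

**Proposition 2.** Let $\mu\in\mathcal F$.

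(i) If $R(\lambda,T)=o(T^\alpha)$ for all $\alpha>0$ and all $\lambda\in\mathcal F$ with a unique best arm, then $\liminf_T R(\mu,T)/\ln T\ge C(\mu)$. If $\tau=0$ and $\mu$ is tie-free, the hypothesis is needed only for tie-free $\lambda$.

(ii) If $R(\lambda,T)\le\bar R$ for all $\lambda\in\mathcal F$ with gaps at most $2\Delta_{\max}$, then $R(\mu,T)\ge\frac14C(\mu)\ln\frac{T\Delta_{\min}}{8\bar R}$.

## 4 A computationally tractable optimal algorithm on any graph

### 4.1 Reducing the constraint to one hill and one path

**Why projection cannot be used.** Minimizing $\|x-\lambda\|_\eta^2$ over $\lambda\in\mathcal F$ is NP-hard, already for $m=1$ and $\tau=0$. Given a set cover instance, join each set to its elements and to an extra root. Let $x=1$ on the elements and the root, with a large weight, and $x=0$ on the sets, with weight 2. Raising a cover of size $c$ to 1 costs $c$. Conversely, a cheap $\lambda\in\mathcal F$ is close to 1 on the elements and the root. Since no element is separated from the root, $\lambda$ must raise a cover almost to 1.

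The Graves-Lai problem is easier, because only one peak ever has to be removed.

**Removing one peak.** Let $p$ be a peak of $\nu\in\mathbb R^K$, let $z\le\nu_p-\tau$, and let $P$ be a path starting at $p$. The *hill* $H(p,z)$ is the connected component of $\{\nu>z\}$ containing $p$. It is empty if $\nu_p=z$. Define
$$\nu[p,z,P]_v=\begin{cases}\min(\nu_v,z+\tau)&v\in H(p,z),\\ \max(\nu_v,z)&v\in P\setminus H(p,z),\\ \nu_v&\text{otherwise.}\end{cases}$$
This flattens the hill and raises the path. We call $\nu[p,z,P]$ a *merge* of $\nu$ if $P$ ends at a peak $q\ne p$ with $\nu_q\ge z+\tau$.

Proposition 3 is the main structural result. A vector is *between* two others if this holds in every coordinate.

**Proposition 3.**

(i) Every merge $\nu'$ of $\nu$ has $M(\nu')\le M(\nu)-1$.

(ii) Let $P$ end at any arm $k$, and obtain $\lambda$ from $\nu[p,z,P]$ by setting coordinate $k$ to $\max_v\nu_v$. Then $M(\lambda)\le M(\nu)$.

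(iii) If $M(\lambda)<M(\nu)$, some merge of $\nu$ is between $\nu$ and $\lambda$.

For $k\ne k^\star$, put $\nu^k=\mu+\Delta_ke^{(k)}$. Let $\Lambda_k=\{\nu^k\}$ if $\nu^k\in\mathcal F$. Otherwise let $\Lambda_k$ be the set of merges of $\nu^k$ that leave coordinates $k$ and $k^\star$ unchanged. Write $\Lambda=\bigcup_{k\neq k^\star}\Lambda_k$.

**Theorem 1.** For $\mu\in\mathcal F$ we have $\Lambda\subset\mathcal B(\mu)$, and for each $\lambda\in\mathcal B(\mu)$ some element of $\Lambda$ is between $\mu$ and $\lambda$. Hence $\mathcal B(\mu)$ may be replaced by $\Lambda$ in $P_{GL}$.

The same reduction therefore holds for any divergences that are monotone on each side of $\mu_v$.

### 4.2 Solving $P_{GL}$ via shortest paths

Call the numbers $\mu_v$ and $\mu_v-\tau$ *breakpoints*. Split each interval between consecutive breakpoints into $\lceil2/\varepsilon\rceil$ equal parts. Let $\Lambda^\varepsilon$ be the finite subset of $\Lambda$ obtained by restricting $z$ to this grid.

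**Proposition 4.** For each $\lambda\in\Lambda$ there is $\lambda'\in\Lambda^\varepsilon$ with $|\lambda'_v-\mu_v|\le(1+\varepsilon)|\lambda_v-\mu_v|$ for all $v$.

For fixed $k,p,z$, the cheapest merge is given by a shortest path. This yields an approximation scheme.

**Theorem 2.** For every $G,m,\tau$, every $\mu\in\mathcal F$ and every $\varepsilon\in(0,1)$, a feasible solution to $P_{GL}$ of value at most $(1+\varepsilon)C(\mu)$ can be computed in $\tilde O(mK^3|E|\varepsilon^{-3})$ arithmetic operations.

### 4.3 Attaining the lower bound

An empirical mean vector may have too many peaks. We repair it with the $h$-maxima transform of mathematical morphology [20]:
$$\mathrm{Trim}_h(x)_v=\max_u\ \max_{\text{paths }P\text{ from }v\text{ to }u}\ \min\Big(x_u-h,\ \min_{i\in P}x_i\Big).$$
This takes one widest-path computation.

**Algorithm 1.** Given $T\ge3$ and $\varepsilon\in(0,1/10]$, put $\kappa=12\sqrt K\varepsilon^{-3/2}$ and $b=(1-2\varepsilon)^{-2}\ln T$. Every step uses fresh samples, and play stops at round $T$.

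1. *Estimate.* For $j=1,2,\dots$, put $h_j=2^{-j}$ and sample each arm $n_j=\lceil2\cdot4^j\ln(2K16^j\ln T)\rceil$ times. From the empirical means $\hat\mu$ compute $\tilde\mu=\mathrm{Trim}_{2h_j}(\hat\mu)$. Leave the loop when $\tilde\mu\in\mathcal F$ and its best arm $\tilde k$ leads all others by at least $\kappa h_j$.
2. *Plan.* Apply Theorem 2 to $\tilde\mu$, obtaining $\eta$ with $\eta_{\tilde k}=0$. Put $w=\eta+\varepsilon^{-1}\|\eta\|_1e^{(\tilde k)}$.
3. *Test.* Sample each arm $v$ exactly $\lceil bw_v\rceil$ times, obtaining means $Y$. If $\|Y-\tilde\mu\|_w\le\varepsilon$, play $\tilde k$ until the end. Otherwise run UCB from scratch.

**Theorem 3.** For every $\mu\in\mathcal F$, Algorithm 1 satisfies
$$R(\mu,T)\le(1+16\varepsilon)C(\mu)\ln T+O\!\left(\frac{K^2\Delta_{\max}(1+\Delta_{\min}^{-2})}{\varepsilon^3}\ln\frac{K(1+\Delta_{\min}^{-1})\ln T}{\varepsilon}\right),$$
with a universal implied constant. With $\varepsilon=\min(1/10,(\ln T)^{-1/4})$ it is asymptotically optimal.

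The algorithm solves $P_{GL}$ once, and that problem need not have a unique solution.

## 5 Enclosures and the value of the Graves-Lai problem

If $M(\mu)<m$, every $\nu^k$ lies in $\mathcal F$ and $C(\mu)=2L(\mu)$, as in [17, Proposition 3]. We therefore assume $M(\mu)=m$, and write $\mathcal P$ for the set of peaks of $\mu$.

Suppose that the learner verifies that each peak is surrounded by a ring of lower arms, and that no arm inside a ring beats $k^\star$. A better arm outside would create peak number $m+1$, so the outside needs no exploration. Definition 1 gives the price of this strategy. For $U\subset[K]$, let $\partial U$ be the set of arms outside $U$ with a neighbor in $U$.

**Definition 1.** An *enclosure* is a family $(U_p)_{p\in\mathcal P}$ such that:

- $p\in U_p$;
- $U_p\cap(U_q\cup\partial U_q)=\emptyset$ for $p\ne q$;
- every pair $(p,u)$ with $u\in\partial U_p$ has a positive *margin* $\mu_p-\tau-\mu_u$.

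Let $g_v$ be the least margin of a pair containing $v$, with $g_v=\infty$ if there is none. The *cost* of the enclosure is
$$\sum_{v\in\bigcup_pU_p,\ v\ne k^\star}\frac1{\Delta_v}\ +\ \sum_{v}\frac{\Delta_v}{g_v^2}.$$
Let $\Phi(\mu)$ be the smaller of $L(\mu)$ and the least cost of an enclosure.

The boundaries form a multiway vertex cut between the peaks. The first sum is a weighted volume, and the second a weighted perimeter. Theorem 4 shows that no strategy improves on the best enclosure, or on unstructured exploration when that is cheaper, by more than a constant.

**Theorem 4.** For every $G,m,\tau$ and every $\mu$ with $M(\mu)=m$,
$$\tfrac16\,\Phi(\mu)\le C(\mu)\le4\,\Phi(\mu).$$

Local search corresponds to $U_p=\{p\}$. At a flat peak its margins are small. It is then cheaper to place the ring further down the slope and pay for the interior.

## 6 Scaling laws and local search on grids

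Let $G$ be the nearest-neighbor grid $[n]^d$, so $K=n^d$, and write $|u-v|$ for the $\ell_1$ distance. Fix $\tau=0$, $m\ge2$, $\beta,\rho>0$ and $0<c_1\le c_2$. In this section $n$ is large, and implied constants depend only on $d$ and these parameters.

**Definition 2.** The class $\mathcal G_n$ consists of the vectors $\mu$ with exactly $m$ peaks, at distance more than $3\rho n$ from each other and from the border of the grid, such that:

- $c_1(|v-p|/n)^\beta\le\mu_p-\mu_v\le c_2(|v-p|/n)^\beta$ for each peak $p$ and $|v-p|\le\rho n$;
- $c_1\le\Delta_v\le c_2$ for $|v-k^\star|>\rho n$.

An example is $\mu_v=\max_i\{a_i-(\|v-p_i\|_2/n)^\beta\}$ with suitable heights and constants. Put
$$\psi_n=n^\beta+n^{2\beta\min\{1,\ d/(2\beta+1)\}}.$$
As in [17], $\eta$ is a *local search strategy* if it vanishes outside the peaks and their neighbors. Let $C_{\rm ties}(\mu)$ be the Graves-Lai constant for the class of [17], defined in the same way on the grid.

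**Theorem 5.** For every $\mu\in\mathcal G_n$:

(i) $C(\mu)\asymp\psi_n$.

(ii) The best feasible local search strategy has value $\asymp n^{2\beta}$. It is order-optimal if and only if $d\ge2\beta+1$.

(iii) $C_{\rm ties}(\mu)\gtrsim\min(n^d,n^{2\beta})$.

The table shows some resulting orders of magnitude. In these cases, allowing exact ties removes the entire polynomial benefit of the structure.

| Graph and peaks | Unstructured | $C_{\rm ties}$ | $C$ |
|---|---|---|---|
| Line, $\beta=1/2$ | $K$ | $K$ | $K^{1/2}$ |
| $d=2$, conical ($\beta=1$) | $K$ | $K$ | $K^{2/3}$ |
| $d\in\{3,4\}$, quadratic ($\beta=2$) | $K$ | $K$ | $K^{4/5}$ |

The additive term of Theorem 3 would hide these savings until $T$ is exponentially large. Theorem 6 shows that they are available at polynomial horizons. Call an algorithm *safe* if its regret is at most $T^{3/4}$ on every $\lambda\in\mathcal F$ with gaps at most $2c_2$, whether or not $\lambda\in\mathcal G_n$.

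**Theorem 6.** There is a constant $c$ such that the following holds for $T\ge n^c$. Every safe algorithm has $R(\mu,T)\gtrsim\psi_n\ln T$ at every $\mu\in\mathcal G_n$. One safe algorithm, given $T$ and the parameters of the class, has $R(\mu,T)\lesssim\psi_n\ln T$ at every $\mu\in\mathcal G_n$.

## 7 Conclusion

Up to universal factors, the optimal regret of a multimodal bandit is the cost of cutting its peaks out of the graph, and optimal exploration is computable in polynomial time on every graph. The savings require $m$ to equal the true number of prominent peaks. Our quantitative results assume Gaussian rewards and a known horizon. An open question is to characterize, on general graphs, the additive cost of finding the peaks.

## A Proofs of Section 3

### A.1 Proof of Proposition 1

(i) The peaks are pairwise separated by definition. Let $S$ be separated, and suppose $u\in S$ is not a peak. Then $u$ is joined to an earlier arm $u'$ at level $\lambda_u-\tau$. If $u'$ were not separated from some $v\in S\setminus\{u\}$, concatenation would join $u$ to $v$ at level $\min(\lambda_u,\lambda_v)-\tau$. So replacing $u$ by $u'$ gives a separated set of the same size. Repeating this ends with a set of peaks.

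(ii) Let $\lambda'$ be obtained by raising $\lambda_k$, and let $S$ be the set of peaks of $\lambda'$. Then $S\setminus\{k\}$ is separated in $\lambda$, which proves the first claim. If $\lambda_k$ was a largest coordinate, then $\min(\lambda_k,\lambda_v)=\min(\lambda'_k,\lambda'_v)$ for all $v\neq k$, so all of $S$ is separated in $\lambda$.

(iii) A mode is separated from every earlier arm. In a tie-free vector, any other arm has a higher neighbor, from which it is not separated. So peaks and modes coincide.

Separation is an open condition, so $\mathcal F$ is closed. Let $\lambda\in\mathcal F$. A non-peak $v$ is joined to an earlier arm at level $\lambda_v$. Stopping this path at its first strictly higher arm, if there is one, gives a nondecreasing path to an earlier arm. By induction, every arm $v$ has a nondecreasing path to a peak. Let $r_v$ be the least length of such a path. In $\lambda-\delta r$, with $\delta>0$, every non-peak of $\lambda$ is strictly below a neighbor. This survives a small perturbation that removes all ties. ∎

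### A.2 Proof of Proposition 2

We use Theorem 1 and Proposition 4, whose proofs do not depend on this one. Let $N$ be the vector of expected pull counts under $\mu$.

For $\lambda\in\Lambda_k$ and $x\in(0,1]$, put $\lambda'=\lambda+x\Delta_ke^{(k)}$. The entries of $\lambda$ lie in $[\min_v\mu_v,\mu^\star]$ (see Appendix B.3). Hence $\lambda'\in\mathcal F$ by Proposition 1(ii), its unique best arm is $k$, and its gaps are at most $2\Delta_{\max}$.

The relative entropy between the laws of the history under $\mu$ and $\lambda'$ is $\|\mu-\lambda'\|_N^2\le(1+x)^2\|\mu-\lambda\|_N^2$. The Bretagnolle-Huber inequality [8] states that $P(A)+Q(A^c)\ge\frac12e^{-D(P\|Q)}$. Applied to the event that $k^\star$ is pulled at most $T/2$ times, it gives
$$(1+x)^2\|\mu-\lambda\|_N^2\ge\ln\frac{x\Delta_{\min}T}{4(R(\mu,T)+R(\lambda',T))}.\tag{1}$$

For (ii), take $x=1$. If the logarithm in (ii) is positive, then $4N$ divided by it is feasible by Theorem 1. The claim follows from $R(\mu,T)=N^\top\Delta$.

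For (i), the right side of (1) is at least $(1-o(1))\ln T$, uniformly over the finite set $\Lambda^\varepsilon$. Proposition 4 and Theorem 1 give
$$\liminf_T R(\mu,T)/\ln T\ge(1+x)^{-2}(1+\varepsilon)^{-2}C(\mu).$$
Let $x,\varepsilon\to0$.

For the tie-free version, we may work along a subsequence with $R(\mu,T)=O(\ln T)$. Replace each of the finitely many $\lambda'$ by a nearby tie-free element of $\mathcal F$, shifted by a constant so that its coordinate $k^\star$ equals $\mu^\star$. The relative entropies change by at most $\delta\ln T$, where $\delta>0$ can be made arbitrarily small. ∎

## B Proofs of Section 4

### B.1 Proof of Proposition 3

Write $\nu'=\nu[p,z,P]$ and $H=H(p,z)$. Note that $\nu'_p=z+\tau$ and that $\nu'\ge z$ on $H\cup P$. We use the following fact.

$(*)$ If $u,v$ are joined at level $y$ in $\nu$, and $y\le z$ or $u\notin H$, then they are joined at level $y$ in $\nu'$.

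For $y\le z$ this holds because $\nu'\ge\min(\nu,z)$. If $y>z$ and $u\notin H$, the path avoids $H$, and $\nu'\ge\nu$ outside $H$.

**Lemma 1.** Let $S$ be separated in $\nu'$. Assume that each $u\in S$ with $\nu'_u\le z+\tau$ is separated from $p$ in $\nu'$. Then $p\notin S$, $\nu=\nu'$ on $S$, and $S\cup\{p\}$ is separated in $\nu$.

*Proof.* Consider an arm that equals $p$, lies in $H$, or has been raised. It has $\nu'$-value at most $z+\tau$ and is joined to $p$ at level $z$ in $\nu'$. So it is not separated from $p$, and it is not in $S$. Thus $\nu=\nu'$ on $S$, and $S$ is separated in $\nu$ by $(*)$.

Suppose that $u\in S$ is joined to $p$ in $\nu$ at level $y=\min(\nu_u,\nu_p)-\tau$. If $\nu_u\le z+\tau$, then $y=\nu_u-\tau\le z$, and $(*)$ contradicts the assumption. If $\nu_u>z+\tau$, then $y\ge z$. The case $y>z$ would give $u\in H$. The case $y=z$ would give $\nu_p=z+\tau<\nu_u$, but a peak is separated from every higher arm. ∎

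**Proof of (i).** We have $\nu'_q\ge z+\tau$. Let $S$ be the set of peaks of $\nu'$, with $q$ listed first among the arms of equal value. An arm $u\in S\setminus\{q\}$ with $\nu'_u\le z+\tau$ comes after $q$. It is therefore not joined to $q$ in $\nu'$ at level $\nu'_u-\tau\le z$. Since $P$ joins $p$ and $q$ at level $z$, the arm $u$ is separated from $p$.

If $q\notin S$ or $\nu'_q>z+\tau$, Lemma 1 applies to $S$ and gives $M(\nu)\ge|S|+1$.

Otherwise it applies to $S'=S\setminus\{q\}$, so $S'\cup\{p\}$ is separated in $\nu$. The peaks $p$ and $q$ are separated in $\nu$. If some $u\in S'$ were not separated from $q$ in $\nu$, the two would be joined in $\nu$ at level
$$\min(\nu_u-\tau,z)=\min(\nu'_u,\nu'_q)-\tau.$$
By $(*)$ the same would hold in $\nu'$, which is impossible. So $S'\cup\{p,q\}$ is separated in $\nu$, and again $M(\nu)\ge|S|+1$.

**Proof of (ii).** The arm $k$ maximizes $\lambda$. List it first, and let $S$ be the set of other peaks of $\lambda$. Since $\nu'\le\lambda$ with equality on $S$, this set is separated in $\nu'$.

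Suppose that some $u\in S$ with $\nu'_u\le z+\tau$ is joined to $p$ in $\nu'$ at level $\nu'_u-\tau$. Appending $P$ joins $u$ to $k$ in $\lambda$ at that level, a contradiction. Lemma 1 gives $M(\nu)\ge|S|+1=M(\lambda)$.

**Proof of (iii).** For each peak $p$ of $\nu$, let $Z_p$ be the set of $z\le\nu_p-\tau$ such that
$$\min(\nu_v,\lambda_v)\le z+\tau\quad\text{for all }v\in H(p,z).\tag{2}$$
Since $p$ is a peak, $\nu\le\nu_p$ on $H(p,\nu_p-\tau)$, so $\nu_p-\tau\in Z_p$. For very negative $z$, (2) fails at $v=p$. Hence $z_p=\inf Z_p$ is finite. The hill is constant on a right neighborhood of $z_p$, so $z_p\in Z_p$.

For every $z<z_p$, condition (2) fails at some arm. Let $z\uparrow z_p$. As the graph is finite, there is an arm $u_p$ with $\lambda_{u_p}\ge z_p+\tau$ that is joined to $p$ at level $z_p$ in $\nu$.

There are more than $M(\lambda)$ peaks of $\nu$. So for some $p\ne q$, the arms $u_p$ and $u_q$ are equal or not separated in $\lambda$. Say $z:=z_p\le z_q$. Then $u_p$ and $u_q$ are joined at level $z$ in $\lambda$. Concatenation gives a path $P$ from $p$ to $q$ on which $\max(\nu,\lambda)\ge z$.

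Since $\nu_q\ge z_q+\tau\ge z+\tau$, the vector $\nu[p,z,P]$ is a merge. Each arm that it lowers to $z+\tau$ has $\lambda_v\le z+\tau$, by (2). Each arm that it raises to $z$ has $\lambda_v\ge z$. Hence it is between $\nu$ and $\lambda$. ∎

### B.2 Proof of Theorem 1

Proposition 1(ii) gives $M(\nu^k)\le m+1$, so $\Lambda_k\subset\mathcal B(\mu)$ by Proposition 3(i).

Let $\lambda\in\mathcal B(\mu)$ with $\lambda_k\ge\mu^\star$ and $k\ne k^\star$. Then $\nu^k$ is between $\mu$ and $\lambda$, which settles the case $\nu^k\in\mathcal F$. Otherwise Proposition 3(iii) gives a merge between $\nu^k$ and $\lambda$. Its coordinates $k$ and $k^\star$ are at least $\mu^\star$, and no merge of $\nu^k$ has an entry above $\mu^\star$. So it lies in $\Lambda_k$. ∎

### B.3 Proofs of Proposition 4 and Theorem 2

Let $\nu=\nu^k$ and $\nu[p,z,P]\in\Lambda_k$. If $z<\min_v\nu_v$, the hill contains $k^\star$, which forces $z=\mu^\star-\tau$. Consequently all entries of the merge lie in $[\min_v\mu_v,\mu^\star]$. Moreover, either $z$ is a breakpoint and there is nothing to prove, or $y<z<y'$ for consecutive breakpoints $y,y'$.

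The hill is constant for levels in $[y,y')$ and can only shrink at $y'$. The upper limit $\min(\nu_p,\nu_q)-\tau$ on the level is a breakpoint, so every level in $[y,y']$ gives a merge. Move $z$ to the next grid point in the direction of the nearer endpoint. It moves by at most $\varepsilon(y'-y)/2$.

- If $z$ moves down, the displacements $(z-\nu_v)_+$ on the path do not grow. On the hill, $(\nu_v-\tau-z)_+$ either stays zero or was at least $(y'-y)/2$.
- If $z$ moves up, the displacements on the hill do not grow. On the path, $(z-\nu_v)_+$ either stays zero or was at least $(y'-y)/2$.

Every displacement is thus multiplied by at most $1+\varepsilon$. In particular, $k$ and $k^\star$ stay unchanged. This proves Proposition 4.

The linear program with constraints indexed by $\Lambda^\varepsilon$ has value at most $C(\mu)$. Any feasible point of it, multiplied by $(1+\varepsilon)^2$, is feasible for $P_{GL}$. It is a covering program in the $K-1$ variables $\eta_v$, $v\ne k^\star$, with positive costs.

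For such a program, the method of Garg and Könemann [9] returns a feasible $(1+\varepsilon)$-approximation after $O(K\varepsilon^{-2}\ln K)$ calls to an oracle that finds a constraint with smallest left side. This bound does not depend on the coefficients or the number of constraints.

For a merge in $\Lambda_k$, twice the left side is
$$\eta_k\Delta_k^2+\sum_{v\in H(p,z)}\eta_v(\nu_v-\tau-z)_+^2+\sum_{v\in P}\eta_v(z-\nu_v)_+^2.$$
There are $O(mK^2/\varepsilon)$ triples $(k,p,z)$, and whether $k$ and $k^\star$ are unchanged depends only on the triple. One run of Dijkstra's algorithm minimizes the last sum over all paths to admissible peaks $q$. An oracle call therefore costs $\tilde O(mK^2|E|/\varepsilon)$. Dividing $\varepsilon$ by a constant proves Theorem 2. ∎

### B.4 Proof of Theorem 3

**Lemma 2.** If $\mu\in\mathcal F$ and $\|x-\mu\|_\infty\le h/2$, then $y=\mathrm{Trim}_h(x)$ lies in $\mathcal F$ and $\|y-\mu\|_\infty\le3h/2$.

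*Proof.* Clearly $x-h\le y\le x$. Arms separated in $x$ with tolerance $\tau+h$ are separated in $\mu$ with tolerance $\tau$, so $M_{\tau+h}(x)\le m$.

For each $v$, let $u(v)$ be the end of a path attaining $y_v$. Then $x_{u(v)}\ge y_v+h$, and $y\ge y_v$ along that path. Suppose that $u(v)$ and $u(v')$ are not separated in $x$ with tolerance $\tau+h$. They are then joined in $x$ at level $t=\min(y_v,y_{v'})-\tau$. By the definition of Trim, $y\ge t$ on the joining path. So $v$ and $v'$ are not separated in $y$. Hence $M_\tau(y)\le M_{\tau+h}(x)\le m$. ∎

We analyze steps 1 to 3 without truncation at $T$, which can only increase the regret. By [15, Theorem 7.1], UCB has regret at most $R_0=16L(\mu)\ln T+3K\Delta_{\max}$.

Call epoch $j$ *good* if $\|\hat\mu-\mu\|_\infty\le h_j$. It is bad with probability at most $16^{-j}/\ln T$. In a good epoch, Lemma 2 gives $\tilde\mu\in\mathcal F$ and $\|\tilde\mu-\mu\|_\infty\le3h_j$.

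**Estimation.** Let $j_0$ be the first $j\ge1$ with $(\kappa+6)h_j\le\Delta_{\min}$, so that $4^{j_0}=O(1+\kappa^2/\Delta_{\min}^2)$. Any good epoch $j\ge j_0$ ends the loop. The expected regret of step 1 is thus at most
$$K\Delta_{\max}\Big(\sum_{j\le j_0}n_j+\sum_{j>j_0}16^{-(j-1)}n_j\Big),$$
which is within the announced additive term.

From now on, condition on the loop ending at epoch $j$. Since $\eta^\top\tilde\Delta\le4L(\tilde\mu)$ and all positive gaps of $\tilde\mu$ are at least $\kappa h_j$,
$$\|\eta\|_1\le\frac{4K}{\kappa^2h_j^2},\qquad\|w\|_1\le\frac{2\|\eta\|_1}{\varepsilon}\le\frac{\varepsilon^2}{18h_j^2}.\tag{3}$$
The variables $\sqrt{w_v/2}\,(Y_v-\mu_v)$, for $w_v>0$, are independent centered Gaussians with variance at most $1/(2b)$.

**Wrong commitment.** Suppose $\tilde k\ne k^\star$, and put $t=\tilde\mu_{\tilde k}-\mu_{\tilde k}$. Then $\mu+t\mathbf 1\in\mathcal B(\tilde\mu)$. Feasibility of $\eta$ and the Cauchy-Schwarz inequality give
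$$1\le\|\tilde\mu-\mu\|_\eta+|t|\sqrt{\|\eta\|_1/2}\le\sqrt{1+\varepsilon}\,\|\tilde\mu-\mu\|_w.$$
So $\|\tilde\mu-\mu\|_w\ge1-\varepsilon$. For the test to pass, the component of $Y-\mu$ along $\tilde\mu-\mu$, in the geometry of $\|\cdot\|_w$, must be at least $1-2\varepsilon$. This has probability at most $e^{-b(1-2\varepsilon)^2}=1/T$, and contributes at most $\Delta_{\max}$.

**Bad final epoch.** By (3), the test uses at most $K+4^jb$ samples. The test and UCB together contribute at most
$$\sum_{j\ge1}\frac{16^{-j}}{\ln T}\big(\Delta_{\max}(K+4^jb)+R_0\big)=O\big(K\Delta_{\max}+L(\mu)\big).$$

**Good final epoch.** Here $\tilde k=k^\star$ and $\Delta_{\min}\ge(\kappa-6)h_j\ge\kappa h_j/2$. Hence $6h_j\le\varepsilon\Delta_{\min}/\sqrt K$, and $|\tilde\Delta_v-\Delta_v|\le\varepsilon\Delta_v$ for all $v$.

By (3), $\|\tilde\mu-\mu\|_w\le\varepsilon/2$. Since $\mathbb E\|Y-\mu\|_w^2\le K/(2b)$, Markov's inequality shows that the test fails with probability at most $2K/(b\varepsilon^2)$. UCB thus contributes at most $2KR_0/(\varepsilon^2\ln T)$, which is within the additive term.

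It remains to bound the regret of the test. Let $\eta^\star$ solve $P_{GL}$ for $\mu$, with $\eta^\star_{k^\star}=0$, so that $\|\eta^\star\|_1\le2K/\Delta_{\min}^2$. If $\lambda\in\mathcal B(\tilde\mu)$, then $\lambda+(\mu^\star-\tilde\mu_{k^\star})\mathbf 1\in\mathcal B(\mu)$, and so
$$\|\tilde\mu-\lambda\|_{\eta^\star}\ge1-6h_j\sqrt{\|\eta^\star\|_1/2}\ge1-\varepsilon.$$
This gives $C(\tilde\mu)\le(1+\varepsilon)(1-\varepsilon)^{-2}C(\mu)$. The regret of the test is at most
$$K\Delta_{\max}+b\,\eta^\top\Delta\le K\Delta_{\max}+\frac{(1+\varepsilon)^2}{(1-\varepsilon)^3(1-2\varepsilon)^2}\,C(\mu)\ln T.$$
The fraction is convex in $\varepsilon$, equals 1 at 0, and is below $2.6$ at $1/10$. It is therefore at most $1+16\varepsilon$. ∎

## C Proof of Theorem 4

### C.1 Upper bound

We know that $C(\mu)\le2L(\mu)$. Given an enclosure, put
$$\eta_v=\frac2{\Delta_v^2}\mathbf 1\Big\{v\in\bigcup_pU_p,\ v\ne k^\star\Big\}+\frac4{g_v^2}.$$
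Its value is at most four times the cost of the enclosure. To prove feasibility, suppose that $\lambda\in\mathcal B(\mu)$ has $\|\mu-\lambda\|_\eta^2<1$.

Then $\lambda_v<\mu^\star$ for all $v\ne k^\star$ in $\bigcup_pU_p$. So an arm $k\ne k^\star$ with $\lambda_k\ge\mu^\star$ lies outside all regions, and $\lambda_k\ge\lambda_p$ for all $p\in\mathcal P$.

Let $u\in\partial U_p$, with margin $g$. If $\lambda_u\ge\lambda_p-\tau$, the displacements at $u$ and $p$ sum to at least $g$. As $\eta_u,\eta_p\ge4/g^2$, they would cost at least 1. Hence $\lambda<\lambda_p-\tau$ on $\partial U_p$.

Take two elements of $\mathcal P\cup\{k\}$. The one with the lower $\lambda$-value can be taken to be some $p\in\mathcal P$, and every path from it to the other meets $\partial U_p$. So $\mathcal P\cup\{k\}$ is separated in $\lambda$, which contradicts $M(\lambda)\le m$.

### C.2 Lower bound

Let $\eta$ be feasible, with value $V=\eta^\top\Delta$, and put $I_k=\eta_k\Delta_k^2/2$. If $I_k\ge1/5$ for all $k\ne k^\star$, then $L(\mu)\le\frac52V$ and we are done. Otherwise fix $k_0\ne k^\star$ with $I_{k_0}<1/5$. We construct a random enclosure of expected cost below $6V$. All hills below are hills of $\mu$.

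**Step 1: one level per peak.** For a peak $p\ne k^\star$, let $y_p$ be the highest level at which $p$ is joined to another peak $q$. Since peaks are separated, $y_p<\min(\mu_p,\mu_q)-\tau$.

The hill $D_p=H(p,y_p)$ contains no peak other than $p$. Two hills are nested or disjoint, so the $D_p$ are pairwise disjoint. The first listed arm $u$ of $D_p$ has $\mu_u-\tau>y_p$, and all earlier arms lie outside $D_p$. So $u$ is a peak, and $u=p$. Thus $\mu\le\mu_p$ on $D_p$. With $\bar\eta_p=\sum_{v\in D_p}\eta_v$, we obtain
$$\sum_{p\ne k^\star}\bar\eta_p\Delta_p\le V.\tag{4}$$

For $z\in[y_p,\mu_p-\tau]$, flattening $H(p,z)$ leaves $k^\star$ unchanged and costs at most
$$f_p(z)=\bar\eta_p(\mu_p-\tau-z)^2/2.$$
Take a merge $\mu[p,z,P]$ at such a level, and then raise coordinate $k_0$ to $\mu^\star$. By Propositions 3(i) and 1(ii), the result is in $\mathcal B(\mu)$. Feasibility gives
$$f_p(z)+\tfrac12\sum_{v\in P}\eta_v(z-\mu_v)_+^2>\tfrac45.\tag{5}$$
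At $z=y_p$ there is a merge whose path costs nothing, so $f_p(y_p)>4/5$. We can therefore choose $z_p\in(y_p,\mu_p-\tau)$ with $f_p(z_p)=1/5$.

Also set $z_{k^\star}=\mu^\star-\tau$. This exceeds every other $z_p$, and flattening at this level changes nothing.

**Step 2: distances.** For $p\in\mathcal P$, define vertex lengths $\ell_p(v)=\eta_v(z_p-\mu_v)_+^2/2$. Let $\delta_p(v)$ be the least total length of a path from $p$ to $v$, not counting $v$ itself.

If $p\ne q$ and $z_p\le z_q$, then $p\ne k^\star$, $\mu_q\ge z_p+\tau$ and $\ell_p(q)=0$. So (5) gives
$$\delta_p(q)>3/5.\tag{6}$$
For $p\in\mathcal P$ and $k\ne k^\star$, apply Proposition 3(ii) at level $z_p$ with a shortest path from $p$ to $k$. This gives an element of $\mathcal B(\mu)$ of cost at most $I_k+1/5+\delta_p(k)$. Hence
$$I_k+\delta_p(k)\ge4/5.\tag{7}$$

Say that $v$ is *near* $p$ if $\delta_p(v)\le1/5$. Suppose $v$ is near two peaks $p,q$, with $z_p\le z_q$. Since $\ell_p\le\ell_q$, we have $\delta_p(q)\le\delta_p(v)+\ell_p(v)+\delta_q(v)$. By (6),
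$$\ell_q(v)\ge\ell_p(v)>1/5.\tag{8}$$

**Step 3: rounding.** Draw $r$ uniformly in $(0,1/5)$ and set
$$U_p=\{v:\delta_p(v)+\ell_p(v)\le r\}.$$
Then $p\in U_p$, and every $v\in\partial U_p$ satisfies
$$\delta_p(v)\le r<\delta_p(v)+\ell_p(v).\tag{9}$$
All arms of $U_p\cup\partial U_p$ are therefore near $p$. By (8), an arm near two peaks lies in neither region, so $U_p\cap(U_q\cup\partial U_q)=\emptyset$.

By (9), each $v\in\partial U_p$ has $\mu_v<z_p$. The margin of $(p,v)$ is
$$(\mu_p-\tau-z_p)+(z_p-\mu_v),$$
which is positive and at least as large as either term. So $(U_p)$ is an enclosure.

**Step 4: cost.** There are three contributions.

*Interiors.* If $k\in U_p$ and $k\ne k^\star$, then (7) gives $I_k\ge3/5$, that is, $1/\Delta_k\le\frac56\eta_k\Delta_k$. The total is at most $\frac56V$.

*Peaks.* For $p\ne k^\star$ we have $g_p\ge\mu_p-\tau-z_p$, so $\Delta_p/g_p^2\le\frac52\bar\eta_p\Delta_p$. By (4), the total is at most $\frac52V$.

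*Boundaries.* If $v\in\partial U_p$ and the pair $(p,v)$ attains $g_v$, then
$$\frac{\Delta_v}{g_v^2}\le\frac{\Delta_v}{(z_p-\mu_v)^2}=\frac{\eta_v\Delta_v}{2\ell_p(v)}.$$
If $v$ is near several peaks, this is at most $\frac52\eta_v\Delta_v$ by (8). If $v$ is near $p$ alone, then (9) holds with probability at most $5\ell_p(v)$, so its expected contribution is again at most $\frac52\eta_v\Delta_v$. The expected total is at most $\frac52V$.

The expected cost is at most $\frac{35}6V<6V$. Minimizing over $\eta$ gives $\Phi(\mu)\le6C(\mu)$. ∎

## D Proofs of Section 6

Put $s_0=\lceil n^{2\beta/(2\beta+1)}\rceil$, so that $(n/s_0)^{2\beta}\asymp s_0$, and $3s_0\le\rho n$ for large $n$. Let $s=s_0$ if $d\le2\beta+1$, and $s=1$ otherwise. In both cases
$$n^\beta+s^d+s^{d-1}(n/s)^{2\beta}\asymp\psi_n.\tag{10}$$

### D.1 Proof of Theorem 5

(i) By Theorem 4 it suffices to estimate $\Phi(\mu)$. Take $U_{k^\star}=\{k^\star\}$, and for the other peaks take the ball of radius $s-1$. This enclosure has cost $O(\psi_n)$ by (10).

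Conversely, $L(\mu)\gtrsim n^\beta+n^d\gtrsim\psi_n$. Consider any enclosure. A neighbor $v$ of $k^\star$ lies either in $U_{k^\star}$, or in $\partial U_{k^\star}$ with $g_v\le\Delta_v$. In both cases it costs at least $1/\Delta_v\ge n^\beta/c_2$.

Fix a peak $p\ne k^\star$. We use the Pólya urn path, as in [16]. Start at $X_0=p$. From $X_r=p+x$, increase coordinate $i$ with probability $(x_i+1)/(r+d)$. By induction, $X_r$ is uniform on
$$\Sigma_r=\{p+x:x\ge0,\ |x|=r\},\qquad|\Sigma_r|\asymp r^{d-1}.$$

If $X_0,\dots,X_{s_0}$ stays in $U_p$ with probability at least $1/2$, then $U_p$ contains half of each $\Sigma_r$ for $r\le s_0$. The first sum in the cost is then $\gtrsim s_0^d$.

Otherwise the path meets $\partial U_p$ with probability at least $1/2$, so
$$\sum_{r=1}^{s_0}\frac{|\partial U_p\cap\Sigma_r|}{|\Sigma_r|}\ge\frac12.$$
Each $v\in\partial U_p\cap\Sigma_r$ has $\Delta_v\ge c_1$ and $g_v\le c_2(r/n)^\beta$. The second sum in the cost is therefore
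$$\gtrsim\min_{1\le r\le s_0}r^{d-1}(n/r)^{2\beta}=s^{d-1}(n/s)^{2\beta}.$$
In either case the total cost is $\gtrsim\psi_n$.

(ii) Applied to $U_p=\{p\}$, Appendix C.1 gives a local search strategy of value $O(n^{2\beta})$.

Conversely, take a peak $p\ne k^\star$ and a path $(p,v,k)$ with $|k-p|=2$. A local search strategy has $\eta_k=0$. Proposition 3(ii) with $z=\mu_p$ then forces $\eta_v(\mu_p-\mu_v)^2/2\ge1$, so $\eta_v\Delta_v\gtrsim n^{2\beta}$.

(iii) We use the perturbation from the proof of [17, Theorem 3]. Lower a peak $p\ne k^\star$ to the value of its highest neighbor, and then raise any $k\notin\{p,k^\star\}$ just above $\mu^\star$. The result has at most $m$ modes. Feasibility for their class therefore requires
$$\eta_pc_2^2n^{-2\beta}+\eta_k\Delta_k^2\ge2.$$
Either $\eta_p\Delta_p\gtrsim n^{2\beta}$, or $\eta_k\Delta_k\ge1/c_2$ for all $K-2$ such arms. ∎

### D.2 Proof of Theorem 6

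On $\mathcal G_n$ we have $\Delta_{\min}\ge c_1n^{-\beta}$ and $\Delta_{\max}\le c_2$. For $c$ large, the lower bound follows from Theorem 5(i) and Proposition 2(ii) with $\bar R=T^{3/4}$.

For the upper bound, we locate the peaks by successive refinement, in the spirit of [12], and then verify an enclosure.

To *measure* an arm to precision $h$, average $\lceil4h^{-2}\ln T\rceil$ fresh samples and form the interval of radius $h$ around the average. There are at most $T$ measurements, so all intervals contain the true means with probability at least $1-2/T$. The complementary event contributes $O(1)$ regret, and we exclude it from now on.

**Zooming.** Fix $\gamma>0$ with $(c_2+5)\gamma^\beta\le c_12^{-\beta}$. A *zoom* from $x$ at scale $r$ measures a $\gamma r$-net of the ball of radius $r$ around $x$, to precision $(\gamma r/n)^\beta$. It then moves to the net point $x'$ with the highest estimate. The net can be taken of size $O(1)$, so a zoom uses $O((n/r)^{2\beta}\ln T)$ samples.

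If $\mu\in\mathcal G_n$ and $|x-p|\le r\le\rho n/2$ for a peak $p$, then
$$c_1(|x'-p|/n)^\beta\le\mu_p-\mu_{x'}\le(c_2+2)(\gamma r/n)^\beta,$$
so $|x'-p|\le r/2$.

**The algorithm.** Put $h=(\gamma s/n)^\beta$.

1. Take a $(\rho n/2)$-net of the grid, of size $O(1)$. From each of its points, zoom at the scales $\rho n/2,\rho n/4,\dots$ that exceed $\gamma s$. Call the end points *candidates*.
2. For each candidate $x$, let $U_x$ be the ball of radius $2s-1$ around it. Measure $x$ and all arms of $\partial U_x$ to precision $h$. Separately, measure all arms of $U_x$ to precision $c_1/5$.
3. From the candidate with the highest precision-$h$ estimate, zoom at the scales $\rho n/2,\rho n/4,\dots$ that are at least 1, arriving at $\hat k$. Measure $\hat k$ and its neighbors to precision $c_1n^{-\beta}/5$.
4. Commit to $\hat k$ if there are $m-1$ candidates with the three properties below. Otherwise run UCB.
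   - Their balls and $\{\hat k\}$ are pairwise disjoint.
   - The intervals show that the center of each of these $m$ sets is above every arm of its boundary.
   - The intervals show that $\hat k$ is above every arm of the $m-1$ balls.

**Safety.** Suppose that the algorithm commits on some $\lambda\in\mathcal F$ although $\hat k$ is suboptimal. A best arm then lies outside the $m$ sets. Together with their centers it forms a separated set of size $m+1$, which is impossible.

Steps 1 to 3 use $O((\psi_n+n^{2\beta})\ln T)$ samples on any instance. UCB has regret $O(\sqrt{KT\ln T}+K)$ when the gaps are bounded [15, Theorem 7.2]. For $c$ large and $T\ge n^c$, the total is at most $T^{3/4}$.

**Regret on $\mathcal G_n$.** Steps 1 and 2 cost $O(\psi_n\ln T)$ by (10), and every peak $p$ has a candidate $x$ within distance $\gamma s$. For this candidate, the arms $u\in\partial U_x$ satisfy $s\le|u-p|\le3s$, so
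$$\mu_x-\mu_u\ge c_1(s/n)^\beta-c_2h\ge5h.$$
The intervals detect this difference.

The candidate selected in step 3 has gap at most $(c_2+2)h=o(1)$, so it lies within $\rho n/2$ of $k^\star$. The zooms therefore end at $\hat k=k^\star$. At scale $r$ they sample only arms with gap $O((r/n)^\beta)$, which costs $O((n/r)^\beta\ln T)$. Summing over the scales and adding the last measurements, step 3 costs $O(n^\beta\ln T)$.

Finally, the neighbors of $k^\star$ have gaps at least $c_1n^{-\beta}$. The balls around the candidates of the other $m-1$ peaks are disjoint, and their arms have gaps at least $c_1$. All conditions of step 4 hold, so the algorithm commits to $k^\star$, and its regret is $O(\psi_n\ln T)$. ∎
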